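\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\medskip\noindent\textbf{Proof:} }{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cl}{\operatorname{clip}}

\begin{document}

\title{The limits of parsimony for monotone interpolation\\ with reference levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a scale with $k$ reference levels, the natural interpolation (Choquet integral) reads up to $k$ values of a normalized capacity, and is 1-Lipschitz for the supremum norm. We determine how far this number can be reduced by a linear interpolator which preserves monotonicity, when a larger Lipschitz constant is allowed.

For any fixed constant greater than 1, $\Theta(\log\log k)$ values are necessary and sufficient. With a fixed number $s$ of values, the best constant is $k-1$ if $s=2$. For $r\geq1$, it is of order $(\log k)^{1/r}$ if $s=2r+1$, and of order $(\log k/\log\log k)^{1/r}$ if $s=2r+2$.

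The first law extends to distributive lattices whose join-irreducible elements form a poset of bounded width. The second one extends to a fixed number $n$ of unipolar or bipolar criteria, with $\lceil s/n\rceil$ in place of $s$, for interpolators which ignore null criteria.

\medskip\noindent{\bf Keywords:} interpolation, Choquet integral, $k$-ary capacity, Lipschitz constant, lower bound
\end{abstract}

\section{Introduction}
The Choquet integral, or Lov\'asz extension \cite{lov}, evaluates a point of $[0,1]^n$ from only $n+1$ of the $2^n$ values of a capacity. Grabisch and Labreuche \cite{gl}, following Koshevoy \cite{kos}, took this parsimony as a principle for defining the integral on distributive lattices and on their bipolar extensions. Their main application has $n$ criteria with $k$ reference levels each, an option being described by a membership degree for every level of every criterion. Their \emph{natural interpolation} then reads up to $n(k-1)+1$ values. Each value is an assessment to be obtained from the decision maker, so the method becomes less parsimonious as the scales are refined.

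For reasons of dimension, no saving is possible if additive capacities must be reproduced exactly. We therefore keep only two other properties of the Choquet integral: a better option never gets a lower score, and small errors in the membership degrees have a small effect on the score. We measure this effect by the Lipschitz constant $\Lambda$ for the supremum norm, over all normalized capacities. The natural interpolation is the only linear monotone interpolator with $\Lambda=1$, and any other one stays within $\Lambda-1$ of it.

Our purpose is to find the trade-off between $\Lambda$ and the number $s$ of values which are read. On a single scale, $s$ drops from $k$ to $\Theta(\log\log k)$ for any fixed $\Lambda>1$, and
\[
s\sim\frac{2\log\log k}{\log\Lambda}\qquad\text{when }\Lambda\to\infty\text{ and }\log\Lambda=o(\log\log k).
\]
For fixed $s$, we prove matching upper and lower bounds on $\Lambda$, whose form depends on the parity of $s$:
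\[
\begin{array}{c|cccccc}
s&2&3&4&5&6&\cdots\\ \hline
\text{order of }\Lambda\rule{0pt}{24pt}&k&\log k&\dfrac{\log k}{\log\log k}&\sqrt{\log k}&\sqrt{\dfrac{\log k}{\log\log k}}&\cdots
\end{array}
\]

Several alternatives to the Choquet integral have been studied. Koles\'arov\'a \cite{kol} asked which operators can replace the minimum in its M\"obius expression without destroying monotonicity. Gupta et al.\ \cite{gup} compared simplex and multilinear interpolation of monotone look-up tables, and Karalias et al.\ \cite{kar} built other continuous extensions of set functions with small support. These works interpolate within a cube, where $n+1$ values cannot be improved by a continuous monotone interpolator (Theorem~\ref{th:lat}). The question treated here appears only when the join-irreducible elements contain long chains, as in \cite{gl}. We know of no earlier bound for it.

The closest ideas come from learning theory, where one wants to select in a stable way a point between the extreme values of a sample. Bun, Nissim, Stemmer and Vadhan \cite{bnsv} showed that the sample size needed to do so privately grows with $\log^*k$. Impagliazzo, Lei, Pitassi and Sorrell \cite{ilps} constructed a reproducible approximate median, and Chase, Moran and Yehudayoff \cite{cmy} studied learners with a short list of likely outputs. We borrow from \cite{bnsv,ilps} the idea of arranging the levels in a tree. These works impose no monotonicity, whereas our lower bound rests on it, and we do not use their results.

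Section~\ref{sec:prel} gives the definitions and relates general lattices to a single scale. Section~\ref{sec:core} contains the lower bound, the construction and the main theorems. Section~\ref{sec:app} applies them to $k$-ary capacities and bicapacities.

\section{Preliminaries}\label{sec:prel}
Logarithms are in base 2, $\|\cdot\|$ is the supremum norm, and $\cl(t):=(t\vee0)\wedge1$. Functions are ordered pointwise.

\subsection{Monotone interpolators}
Let $L$ be a finite distributive lattice, and $J$ its poset of join-irreducible elements, with $m:=|J|\geq1$. We identify $L$ with the set of downsets of $J$. We denote by $w$ the largest size of an antichain of $J$ (its \emph{width}), and by $h$ the largest size of a chain. The \emph{geometric realization} $\C(J)$ is the set of nonincreasing maps $f:J\to[0,1]$. Its vertices are the functions $1_X$, $X\in L$. The natural interpolation of $F:L\to\mathbb{R}$ is
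\[
\overline F(f):=\int_0^1F(\{f\geq\theta\})\,d\theta .
\]
\begin{definition}\label{def:int}
An \emph{interpolator} is a family of real weights $p_X$ on $\C(J)$, $X\in L$, such that $I_F(f):=\sum_Xp_X(f)F(X)$ satisfies $I_F(1_X)=F(X)$ for all $F$ and $X$.
\begin{enumerate}
\item It is \emph{monotone} if $I_F$ is nondecreasing whenever $F$ is.
\item Its \emph{cost} is the largest number of nonzero weights at a point.
\item Its \emph{sensitivity} is the least $\Lambda$ such that $|I_F(f)-I_F(g)|\leq\Lambda\|f-g\|$ for all $f,g$ and all nondecreasing $F:L\to[0,1]$.
\end{enumerate}
\end{definition}
For a monotone interpolator and a nondecreasing $F$ we have $F(\varnothing)\leq I_F\leq F(J)$. In particular the weights sum to 1. Our lower bounds allow negative weights, and our constructions do not need them. The natural interpolation has cost $m+1$ and sensitivity 1, and no interpolator has a smaller sensitivity.

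\begin{proposition}
A monotone interpolator of sensitivity $\Lambda$ satisfies $|I_F-\overline F|\leq\Lambda-1$ for every nondecreasing $F:L\to[0,1]$. If $\Lambda=1$, it is the natural interpolation.
\end{proposition}
\begin{proof}
By taking convex combinations, we may assume that $F$ is 0-1 valued and not constant. Put $t:=\overline F(f)$, so that $F(\{f>t\})=0$ and $F(\{f\geq t\})=1$. We have $t1_{\{f\geq t\}}\leq f\leq t\vee1_{\{f>t\}}$. These two bounds are within $1-t$ of $1_{\{f\geq t\}}$ and within $t$ of $1_{\{f>t\}}$ respectively. Hence $1-\Lambda(1-t)\leq I_F(f)\leq\Lambda t$, which gives the inequality. The last statement follows since these $F$, with the constants, span $\mathbb{R}^L$.
\end{proof}

\subsection{Reduction to a single scale}
Let $\Delta_k$ be the geometric realization of the chain of \emph{levels} $\{0,\ldots,k-1\}$. Its elements are the sequences
\[
1=f(0)\geq f(1)\geq\cdots\geq f(k-1)\geq f(k)=0.
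\]
We view $f$ as the probability distribution with mass $f(a)-f(a+1)$ at level $a$, and we call $a$ \emph{active} if this mass is positive. The pointwise order is stochastic dominance. The vertices are the unit masses $\delta_a$, and they are at mutual distance 1.

\begin{definition}
A \emph{compression} on $k$ levels is a nondecreasing map $\Phi:\Delta_k\to\Delta_k$ which fixes every $\delta_a$. It is of \emph{type} $(s,\Lambda)$ if it is $\Lambda$-Lipschitz and every $\Phi(f)$ has at most $s$ active levels.
\end{definition}
A compression maps $\{f\leq\delta_a\}$ into itself, so it restricts to a compression of the same type on any smaller number of levels.

\begin{lemma}\label{lem:min}
Let $\phi_0\equiv1,\phi_1,\ldots,\phi_{k-1},\phi_k\equiv0$ be nondecreasing $\Lambda$-Lipschitz maps from $\Delta_k$ to $[0,1]$, with $\phi_l(\delta_a)=1$ for $l\leq a$ and $\phi_l(\delta_a)=0$ for $l>a$. Then $\Phi(f)(l):=\min_{i\leq l}\phi_i(f)$ defines a $\Lambda$-Lipschitz compression, and $\phi_a(f)>\phi_{a+1}(f)$ for every active level $a$ of $\Phi(f)$.
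\end{lemma}
\begin{proof}
Minima preserve monotonicity and the Lipschitz bound, and $\Phi(\delta_a)=\delta_a$. If $a$ is active, then $\phi_{a+1}(f)=\Phi(f)(a+1)<\Phi(f)(a)\leq\phi_a(f)$.
\end{proof}

\begin{proposition}\label{prop:red}
\begin{itemize}
\item[(i)] A monotone interpolator on $L$ of cost $s$ and sensitivity $\Lambda$ yields a compression of type $(s,\Lambda)$ on $m+1$ levels.
\item[(ii)] A compression of type $(d+1,\Lambda)$ on $h+1$ levels yields a monotone interpolator on $L$ of cost at most $wd+1$ and sensitivity at most $\Lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Take a linear extension $j_1,\ldots,j_m$ of $J$, and embed $\Delta_{m+1}$ in $\C(J)$ by $f(j_l):=f(l)$. Let $F_l$ be the indicator of $\{X\mid X\supseteq\{j_1,\ldots,j_l\}\}$ for $0\leq l\leq m$, and $F_{m+1}:=0$. Apply Lemma~\ref{lem:min} to $\phi_l:=I_{F_l}$. An active level $a$ requires a nonzero weight in the support of $F_a-F_{a+1}$, and these supports are disjoint.

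(ii) By Dilworth's theorem \cite{dil}, $J$ can be partitioned into $w$ chains. Compress the restriction of $f$ to each of them. This gives a map $f^*:J\to[0,1]$ with at most $wd$ distinct values in $(0,1)$. Let $Y(f,\theta)$ be the downset generated by $\{f^*\geq\theta\}$, and put
\begin{equation}\label{eq:I}
I_F(f):=\int_0^1F(Y(f,\theta))\,d\theta .
\end{equation}
This is a monotone interpolator of cost at most $wd+1$. If $\|f-g\|\leq\epsilon$, then $Y(g,\theta)\subseteq Y(f,\theta-\Lambda\epsilon)$ for $\theta>\Lambda\epsilon$. Hence $I_F(g)\leq I_F(f)+\Lambda\epsilon$ for nondecreasing $F:L\to[0,1]$.
\end{proof}

Thus, when $L$ is a chain, compressions and monotone interpolators achieve the same pairs $(s,\Lambda)$. Consider the triples $(k,s,\Lambda)$ for which a compression of type $(s,\Lambda)$ on $k$ levels exists. Fixing two parameters in turn, we denote by $\lambda(k,s)$ the infimum of $\Lambda$, by $S(k,\Lambda)$ the minimum of $s$, and by $K(s,\Lambda)$ the supremum of $k$. We have $K(s,\Lambda)=1$ for $\Lambda<1$, and $K(1,\Lambda)=1$ because $\Delta_k$ is connected.

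\begin{quote}
\textbf{Example 1:} Neither requirement alone is costly. The unit mass at the lower median of $f$ is a monotone rule of cost 1, but it is discontinuous. If $\mu_a$ denotes the mass of $f$ at $a$, then $F(0)+\sum_a(2\mu_a-1)^+(F(a)-F(0))$ has cost 2 and sensitivity at most 4, but it is not monotone for $k\geq3$.
\end{quote}

\section{Parsimony versus sensitivity}\label{sec:core}
\subsection{Lower bounds}
We test a compression $\Phi$ on $k$ levels by moving part of the mass to the two ends of the scale. For $\alpha,\beta\geq0$ with $\alpha+\beta\leq1$, put
\[
\Phi_{\alpha,\beta}(f):=\Phi\big(\alpha\delta_0+\beta\delta_{k-1}+(1-\alpha-\beta)f\big).
\]
This is nonincreasing in $\alpha$, and nondecreasing in $\beta$ and $f$. It does not depend on $f$ when $\alpha+\beta=1$.

\begin{proposition}\label{prop:two}
$\lambda(k,2)=k-1$ for all $k\geq2$.
\end{proposition}
\begin{proof}
For the upper bound, take $\Phi(f)(l):=\cl((k-1)f(l)-l+1)$, which is a continuous variant of the Sugeno integral \cite{sug}. It is nondecreasing and fixes the vertices. If $\Phi(f)(l+1)>0$, then $\Phi(f)(l)=1$, so at most two levels are active.

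Conversely, let $\Phi$ be of type $(2,\Lambda)$ and fix a level $a$. The compact set of pairs $(\alpha,\beta)$ with $\Phi_{\alpha,\beta}(\delta_a)=\delta_a$ contains $(0,0)$. Choose a pair in it with $\alpha+\beta$ maximal, and suppose $\alpha+\beta<1$. Consider the segment from $(\alpha+\epsilon,\beta)$ to $(\alpha,\beta+\epsilon)$, for a small $\epsilon>0$. Along it, $a$ is active by continuity, and exactly one other level is active by maximality. By monotonicity this level is below $a$ at the first end, and above $a$ at the second. Both conditions are open, which contradicts the connectedness of the segment.

Hence every $\delta_a$ is the image of some $(1-\beta)\delta_0+\beta\delta_{k-1}$. The corresponding $k$ numbers $\beta\in[0,1]$ are at mutual distance at least $1/\Lambda$, so $\Lambda\geq k-1$.
\end{proof}

The next result is the key step. It removes two active levels at a time, one on each side.

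\begin{proposition}\label{prop:rec}
Let $s\geq3$ and $\Lambda>0$, let $N>2\Lambda$ be an integer, and put $\Lambda_j:=\Lambda j/(N-2\Lambda)$. Then
\[
K(s,\Lambda)+1\leq2\prod_{j=1}^N2\big(K(s-2,\Lambda_j)+1\big).
\]
\end{proposition}
\begin{proof}
We may assume that the right-hand side is finite. Let $\Phi$ be of type $(s,\Lambda)$ on $k$ levels, and $\eta:=\Lambda/N<1/2$. Say that an interval $A$ of levels is \emph{reached at} $(\alpha,\beta)$ \emph{from} a level $x$ if $\Phi_{\alpha,\beta}(\delta_x)$ has mass at most $\eta$ strictly below $A$, and mass at most $\eta$ strictly above $A$.

Let $A<A'$ be disjoint intervals reached at $(\alpha,\beta)$ from $x$ and $x'$. The mass above $A$ is at most $\eta$ for $x$, and at least $1-\eta$ for $x'$. Therefore
\begin{equation}\label{eq:ord}
x<x'\quad\text{and}\quad\alpha+\beta<1.
\end{equation}

For $j=N,N-1,\ldots,0$ we construct a pair $(\alpha,\beta)$ with $1-\alpha-\beta=j/N$, and a family of $\kappa_j$ disjoint intervals reached at this pair. We start with $(0,0)$ and the $\kappa_N=k$ singletons. By (\ref{eq:ord}), we shall end with $\kappa_0\leq1$.

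Suppose that stage $j\geq1$ is constructed, and put $M:=K(s-2,\Lambda_j)$. Form $\lfloor\kappa_j/(M+1)\rfloor$ disjoint groups of $M+1$ consecutive intervals of the family. Consider one group $A_0<\cdots<A_M$, reached from $x_0<\cdots<x_M$, and let $A$ be the smallest interval containing it. We claim that one of the following holds:
\begin{itemize}
\item[(a)] $\Phi_{\alpha,\beta}(\delta_{x_M})$ has no mass below $A$;
\item[(b)] $\Phi_{\alpha,\beta}(\delta_{x_0})$ has no mass above $A$.
\end{itemize}
Assume that both fail. Identify $\Delta_{M+1}$ with the distributions $g$ carried by $x_0,\ldots,x_M$; this preserves order and distances. Since $\delta_{x_0}\leq g\leq\delta_{x_M}$, every $\Phi_{\alpha,\beta}(g)$ has an active level below $A$ and another one above $A$. So it has at most $s-2$ active levels in $A$. Put $c_i:=\min A_i$ for $i\leq M$, $c_{M+1}:=\max A_M+1$, and
\[
\Psi(g)(i):=\cl\Big(\frac{\Phi_{\alpha,\beta}(g)(c_i)-\eta}{1-2\eta}\Big),\qquad0\leq i\leq M+1.
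\]
As $A_a$ is reached from $x_a$, we have $\Psi(\delta_{x_a})(i)=1$ for $i\leq a$ and $\Psi(\delta_{x_a})(i)=0$ for $i>a$. By monotonicity, $\Psi(g)(0)=1$ and $\Psi(g)(M+1)=0$ for all $g$. Thus $\Psi$ is a compression on $M+1$ levels. Its Lipschitz constant is at most $\Lambda(j/N)/(1-2\eta)=\Lambda_j$. If $i$ is active for $\Psi(g)$, then $\Phi_{\alpha,\beta}(g)$ has an active level in $[c_i,c_{i+1}-1]\subseteq A$. So $\Psi$ is of type $(s-2,\Lambda_j)$, contrary to the definition of $M$. This proves the claim.

In case (a), $A$ is reached at $(\alpha+1/N,\beta)$ from $x_M$. Indeed, the argument of $\Phi$ moves by at most $1/N$, so the mass below $A$ becomes at most $\eta$, while the mass above $A$ does not increase. In case (b), $A$ is likewise reached at $(\alpha,\beta+1/N)$ from $x_0$. One of the two cases holds for at least half of the groups. We take the corresponding pair, and the intervals $A$ of these groups, as stage $j-1$. Then $\lfloor\kappa_j/(M+1)\rfloor\leq2\kappa_{j-1}$, whence
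\[
\kappa_j+1\leq(M+1)(2\kappa_{j-1}+1)\leq2(M+1)(\kappa_{j-1}+1).
\]
Multiplying these inequalities gives the result.
\end{proof}

\begin{proposition}\label{prop:low}
For $r\geq1$ and $\Lambda\geq1$,
\[
\log K(2r+1,\Lambda)\leq(23\Lambda)^r,\qquad\log K(2r+2,\Lambda)\leq C_r\Lambda^r\log(2\Lambda),
\]
where $C_r$ depends only on $r$.
\end{proposition}
\begin{proof}
Put $E(s,\Lambda):=\log(2K(s,\Lambda)+2)\geq2$. Proposition~\ref{prop:rec} reads
\begin{equation}\label{eq:E}
E(s,\Lambda)\leq2+\sum_{j=1}^NE(s-2,\Lambda_j).
\end{equation}
We show by induction on $r\geq0$ that $E(2r+1,\Lambda)\leq2+(22\Lambda)^r$ for all $\Lambda>0$. If $r=0$ or $\Lambda<1$, then $E=2$. Otherwise take $N:=\lceil4r\Lambda\rceil\leq5r\Lambda$. Bernoulli's inequality gives $(1-2\Lambda/N)^{r-1}\geq1/2$, so
\[
\sum_{j=1}^N\Lambda_j^{r-1}\leq2\Lambda^{r-1}\sum_{j=1}^N(j/N)^{r-1}\leq2\Lambda^{r-1}(N/r+1)\leq12\Lambda^r.
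\]
By (\ref{eq:E}), $E(2r+1,\Lambda)\leq2+10r\Lambda+12\cdot22^{r-1}\Lambda^r\leq2+(22\Lambda)^r$. The first bound follows from $\log K\leq E-1$.

For the second one, take $N:=\lceil4\Lambda\rceil$, so that $\Lambda_j\leq2\Lambda$. Then (\ref{eq:E}) gives $E(s,\Lambda)\leq6\Lambda E(s-2,2\Lambda)$. Apply this $r$ times, and use $K(2,2^r\Lambda)\leq2^r\Lambda+1$ from Proposition~\ref{prop:two}.
\end{proof}

\subsection{Construction of compressions}
The number of active levels of $f$ is one more than the number of its distinct values in $(0,1)$. We thus need a monotone way of merging the entries of a sorted sequence. We shall truncate the extreme entries in every block of a tree, with a margin depending on the depth.

Fix integers $q,b\geq2$ and $r,T\geq1$, and put
\[
H:=q^r-1,\qquad R:=T+b-2+rq.
\]
Let $\sigma(t)$ be the sum of the digits of $t$ in base $q$, and $e(t)$ the largest $e$ such that $q^e$ divides $t$. The \emph{margins} are
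\[
\rho_t:=T+b-2+\sigma(t-1)+e(t),\qquad1\leq t\leq H.
\]
Note that $0\leq e(t)\leq r-1$ and $T+b-2\leq\rho_t\leq R$.

\begin{lemma}\label{lem:dig}
If $t<t'\leq H$ and $e(t')\geq e(t)$, there is $t''\in(t,t']$ such that $\rho_{t''}-\rho_t\geq1+e(t')-e(t)$.
\end{lemma}
\begin{proof}
Put $e:=e(t')$, and let $t''$ be the least multiple of $q^e$ greater than $t$. Then $t''\leq t'$ and $e(t'')\geq e$. If $e>e(t)$, we obtain $t''-1$ from $t-1$ by raising the last $e$ digits to $q-1$, and one of them at least was smaller. If $e=e(t)$, we obtain it by adding $q^e$, which causes no carry. In both cases $\sigma(t''-1)\geq\sigma(t-1)+1$.
\end{proof}

Let $z_1\leq\cdots\leq z_{b^H}$ be real numbers. For $0\leq t\leq H$, cut the index set into consecutive \emph{blocks of depth} $t$, of length $b^{H-t}$. They form a $b$-ary tree, in which the children of a block are numbered $0,\ldots,b-1$ from left to right. Write $\underline z_B$ and $\overline z_B$ for the first and last entries in a block $B$. If $B$ has depth $t\geq1$ and is child number $c$ of its parent, put
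\[
\ell_B:=\underline z_B+\rho_t,\qquad u_B:=\overline z_B-\rho_t,\qquad
\gamma_B:=\begin{cases}-\infty,&c=0\\ \overline z_B+c,&0<c<b-1\\ +\infty,&c=b-1,\end{cases}
\]
\[
D_B:=\big[\ell_B\wedge(u_B\vee\gamma_B),\ u_B\vee(\ell_B\wedge\gamma_B)\big].
\]
If $\ell_B<u_B$, then $D_B=[\ell_B,u_B]$. Otherwise $D_B$ is a single point, the median of $u_B,\gamma_B,\ell_B$; this is always the case at depth $H$. Let $P_B$ be the nearest point projection of $\mathbb{R}$ onto $D_B$. If $B_1\supset\cdots\supset B_H$ are the blocks of positive depth containing $i$, we define
\[
\Gamma_i(z):=P_{B_1}\circ\cdots\circ P_{B_H}(z_i).
\]

\begin{quote}
\textbf{Example 2:} Take $b=2$, $q=3$ and $r=T=1$, so that $H=2$, $\rho_1=1$ and $\rho_2=2$. Then
\[
\Gamma(z)=\big((z_1+1)\wedge(z_2-1),\ z_2-1,\ z_3+1,\ (z_3+1)\vee(z_4-1)\big).
\]
An open interval of length 1 contains at most two of these numbers. The next lemma shows that this remains true for every $q$, although there are $2^{q-1}$ entries and each one moves by at most $q+1$.
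\end{quote}

\begin{lemma}\label{lem:gam}
\begin{itemize}
\item[(i)] Each $\Gamma_i$ is nondecreasing and 1-Lipschitz, and $|\Gamma_i(z)-z_i|\leq R$.
\item[(ii)] $\Gamma_1(z)\leq\cdots\leq\Gamma_{b^H}(z)$.
\item[(iii)] A set $V$ of values of $\Gamma(z)$ with diameter less than $T$ has at most $d$ elements, where $d:=2(T+r-1)$ if $b=2$, and $d:=2(T+r-1)+T$ if $b>2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) $\Gamma_i$ is built from translated entries of $z$ by minima and maxima, which gives the first two properties. If $i\in B$, then $\min D_B\leq\ell_B\leq z_i+R$ and $\max D_B\geq u_B\geq z_i-R$. So $P_B$ maps $[z_i-R,z_i+R]$ into itself.

(ii) For siblings $B<B'$ we have $u_B\leq u_{B'}\wedge\ell_{B'}$, $\ell_B\leq\ell_{B'}$ and $\gamma_B\leq\gamma_{B'}$. Hence $\max D_B\leq\min D_{B'}$. The projections of their common ancestors preserve this order.

(iii) Consider a value $v=\Gamma_i(z)$. Let $t$ be the least depth such that $P_{B_t}\circ\cdots\circ P_{B_H}(z_i)$ is an endpoint of $D_{B_t}$, and put $B:=B_t$. The remaining projections return interior points of their intervals, so they do not move their argument. Hence $v\in D_B\cap\{\ell_B,u_B,\gamma_B\}$, and
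\begin{equation}\label{eq:anc}
\ell_A<v<u_A\quad\text{for every block }A\supsetneq B\text{ of positive depth.}
\end{equation}
For each $v\in V$, choose one such block $B$, called its \emph{source}, and one valid equality among $v=\ell_B$, $v=u_B$ and $v=\gamma_B$. We call $v$ \emph{lower}, \emph{upper} or \emph{central} accordingly, and count the three kinds separately.

\emph{Lower values.} Suppose that two lower values $v,v'$ have disjoint sources $B<B'$, and let $A<A'$ be the siblings containing these. We have $v\in D_A$, either because $A=B$ or by (\ref{eq:anc}). Since $A$ is not a last child, $v\leq u_A\vee\gamma_A\leq\overline z_A+b-2$. On the other hand $v'\geq\ell_{A'}\geq\overline z_A+T+b-2$. This contradicts the bound on the diameter.

So the lower values $v_1,\ldots,v_p$ have nested sources $B^1\supsetneq\cdots\supsetneq B^p$, of depths $t_1<\cdots<t_p$. By (\ref{eq:anc}), $v_{i+1}>v_i$. Moreover, if $A$ is the block of depth $t''\in(t_i,t_{i+1}]$ containing $B^{i+1}$, then
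\[
v_{i+1}\geq\ell_A\geq\underline z_{B^i}+\rho_{t''}=v_i+\rho_{t''}-\rho_{t_i}.
\]
It follows that
\[
v_{i+1}-v_i\geq1+e(t_{i+1})-e(t_i).
\]
Indeed, this is Lemma~\ref{lem:dig} if $e(t_{i+1})\geq e(t_i)$, and otherwise the right-hand side is nonpositive. Summing, we get $T>v_p-v_1\geq(p-1)-(r-1)$, that is, $p\leq T+r-1$.

\emph{Upper values.} With the same notation, disjoint sources would give $v\leq u_A\leq\overline z_A-T$ and $v'\geq\min D_{A'}\geq\ell_{A'}\wedge\gamma_{A'}\geq\overline z_A$, since $A'$ is not a first child. So the sources are nested. Now $v_{i+1}<v_i$ and $v_{i+1}\leq v_i-(\rho_{t''}-\rho_{t_i})$ for all $t''\in(t_i,t_{i+1}]$, and we obtain again $p\leq T+r-1$.

\emph{Central values.} There are none if $b=2$. Otherwise, suppose that $v=\gamma_B$ and $v'=\gamma_{B'}$ have sources with different parents $A$ and $A'$, with $A'$ at least as deep as $A$. Then $A'$ has positive depth. We have $|\overline z_B-v'|<T+b-2$, so (\ref{eq:anc}) applied to $v'$ and $A'$ gives $\underline z_{A'}<\overline z_B<\overline z_{A'}$. Thus $B$ meets $A'$ without containing it. Hence $B\subsetneq A'$ and $A\subseteq A'$, a contradiction. All central values therefore come from siblings. They differ from each other by at least 1, so there are at most $T$ of them.
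\end{proof}

\begin{proposition}\label{prop:up}
With the above notation, for every integer $p\geq1$ and every $k\leq b^H+1$, there is a compression of type $\big(pd+1,\ 1+\frac{2R}{pT}\big)$ on $k$ levels.
\end{proposition}
\begin{proof}
We may assume $k=b^H+1$. For $f\in\Delta_k$ and $1\leq i\leq k-1$, put
\[
z_i:=(pT+2R)f(k-i),\qquad\Phi(f)(k-i):=\cl\Big(\frac{\Gamma_i(z)-R}{pT}\Big).
\]
By Lemma~\ref{lem:gam}, $\Phi$ is a nondecreasing map into $\Delta_k$ with the stated Lipschitz constant. Since $|\Gamma_i(z)-z_i|\leq R$, entries equal to 0 or 1 are unchanged, so the vertices are fixed. The values of $\Phi(f)$ in $(0,1)$ come from the values of $\Gamma(z)$ in $(R,R+pT)$. This interval is covered by $p$ half-open intervals of length $T$, each containing at most $d$ values.
\end{proof}

\subsection{The trade-off}
Recall that $\lambda(k,s)$ and $S(k,\Lambda)$ are the optimal sensitivity and the optimal cost of monotone interpolators on a chain with $k$ levels.

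\begin{theorem}\label{th:s}
We have $\lambda(k,2)=k-1$. For fixed $r\geq1$ and $k\to\infty$,
\[
\lambda(k,2r+1)=\Theta\big((\log k)^{1/r}\big),\qquad
\lambda(k,2r+2)=\Theta\bigg(\Big(\frac{\log k}{\log\log k}\Big)^{1/r}\bigg).
\]
\end{theorem}
\begin{proof}
The first statement is Proposition~\ref{prop:two}. The lower bounds follow from Proposition~\ref{prop:low}. In the even case we may assume $\Lambda\leq\log k$, and then $\log(2\Lambda)=O(\log\log k)$.

For the upper bounds, use Proposition~\ref{prop:up} with $p=T=1$. Taking $b=2$ and $q=\lceil(1+\log k)^{1/r}\rceil$, we get cost $2r+1$ and sensitivity at most $2rq+3$. Taking instead $b=q$, with $q\geq2$ the least integer such that $(q^r-1)\log q\geq\log k$, we get cost at most $2r+2$ and sensitivity at most $2(r+1)q$. Here $q=O((\log k/\log\log k)^{1/r})$.
\end{proof}

\begin{theorem}\label{th:L}
For all $k\geq3$ and $\Lambda>1$,
\[
\frac{2\log\log k}{\log(23\Lambda)}\leq S(k,\Lambda)\leq4\Big\lceil\frac6{\Lambda-1}\Big\rceil\big\lceil\log(1+\log k)\big\rceil .
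\]
Moreover, if $\Lambda\to\infty$ and $\log\Lambda=o(\log\log k)$, then
\[
S(k,\Lambda)=(2+o(1))\frac{\log\log k}{\log\Lambda}.
\]
\end{theorem}
\begin{proof}
Put $s:=S(k,\Lambda)\geq2$. Proposition~\ref{prop:low} with $r=\lfloor s/2\rfloor$ gives $\log k\leq(23\Lambda)^{s/2}$. This proves the lower bound in both statements.

For the first upper bound, take $b=q=2$, $T=r=\lceil\log(1+\log k)\rceil$ and $p=\lceil6/(\Lambda-1)\rceil$ in Proposition~\ref{prop:up}. Then $H\geq\log k$ and $R=3r$. The sensitivity is at most $1+6/p\leq\Lambda$, and the cost is at most $p(4r-2)+1\leq4pr$.

For the second one, take $b=2$, $p=1$, and
\[
q=\Big\lfloor\frac{\Lambda}{4\log\Lambda}\Big\rfloor,\qquad r=\Big\lceil\frac{\log(1+\log k)}{\log q}\Big\rceil,\qquad T=\Big\lceil\frac r{\log\Lambda}\Big\rceil .
\]
For large $\Lambda$, the sensitivity is at most $3+2rq/T\leq3+\Lambda/2\leq\Lambda$. The cost is less than $2(r+T)$. Under our assumptions $r\sim\log\log k/\log\Lambda\to\infty$, and $T=o(r)$.
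\end{proof}

On an arbitrary lattice, the width gives a second obstruction.

\begin{theorem}\label{th:lat}
Let $L$ be a distributive lattice whose $m$ join-irreducible elements form a poset of width $w$.
\begin{itemize}
\item[(i)] The least cost of a monotone interpolator with continuous weights is $w+1$.
\item[(ii)] For $\Lambda>1$, the least cost of a monotone interpolator of sensitivity at most $\Lambda$ lies between $S(m+1,\Lambda)$ and $wS(m+1,\Lambda)$. It is $\Theta(\log\log m)$ for fixed $w$ and $\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (ii) follows from Proposition~\ref{prop:red} and Theorem~\ref{th:L}, and the upper bound in (i) from Propositions~\ref{prop:red} and~\ref{prop:two}.

For the lower bound in (i), let $A\subseteq J$ be an antichain of size $w$. For $y\in[0,1]^A$, let $f^y$ be equal to $y$ on $A$, to 1 strictly below the elements of $A$, and to 0 elsewhere. Put $\psi(y):=\sum_Xp_X(f^y)1_{X\cap A}\in\mathbb{R}^A$. Its coordinate $\psi_a$ interpolates the indicator of $\{X\mid a\in X\}$. Comparing $f^y$ with vertices, we see that $\psi_a(y)=y_a$ whenever $y_a\in\{0,1\}$. By the Poincar\'e--Miranda theorem, the image of a continuous map with this property contains $[0,1]^A$. If the cost is $s$, this image lies in finitely many affine subspaces of dimension at most $s-1$. Hence $s\geq w+1$.
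\end{proof}

\section{Application: $k$-ary capacities and bicapacities}\label{sec:app}
\subsection{The unipolar case}
Let $L=k^n=\{0,\ldots,k-1\}^n$, with $k\geq2$. An option is a tuple $f=(f_1,\ldots,f_n)\in\Delta_k^n$, and $w=n$. We say that an interpolator \emph{ignores null criteria} if $I_F(f)$ does not depend on $f_i$ whenever $F(y)$ does not depend on $y_i$. The natural interpolation has this property. Let $\lambda_n(k,s)$ be the infimum of the sensitivities of monotone interpolators of cost at most $s$ which ignore null criteria. Up to a factor $n$, it is optimal to share the budget equally among the criteria.

\begin{theorem}\label{th:n}
For all $k\geq2$, $n\geq1$ and $s\geq n+1$,
\[
\frac1n\lambda\big(k,\lceil s/n\rceil\big)\leq\lambda_n(k,s)\leq\lambda\big(k,\lceil s/n\rceil\big).
\]
\end{theorem}
\begin{proof}
Put $c:=\lceil s/n\rceil$. For the upper bound, use (\ref{eq:I}) with the $n$ criteria as chains. This interpolator ignores null criteria, and its cost is at most $n(c-1)+1\leq s$.

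For the lower bound, consider a monotone interpolator which ignores null criteria, with sensitivity $\Lambda<\lambda(k,c)/n$. Call $\sum_{y\in U}p_y(f)$ the weight of $U\subseteq L$. If $U$ is defined by the first $i$ coordinates, its weight depends only on $f_1,\ldots,f_i$. Starting from $U_0:=L$, we choose successively $f_i$ and a level $l_i$ such that
\begin{itemize}
\item $U_i:=U_{i-1}\cap\{y_i\geq l_i\}$ has weight greater than $1-i/n$;
\item $U_{i-1}\cap\{y_i=a\}$ has nonzero weight for at least $c$ levels $a<l_i$.
\end{itemize}
Together with $U_n$, this yields $nc+1>s$ disjoint sets of nonzero weight at the same option, so the cost exceeds $s$.

Suppose that $f_1,\ldots,f_{i-1}$ are chosen, and let $\pi\geq1/n$ be the weight of $U_{i-1}$. For $0\leq l\leq k$, let $G_l(f_i)$ be the weight of the upset $U_{i-1}\cap\{y_i\geq l\}$. It is nondecreasing and $\Lambda$-Lipschitz, with $G_0=\pi$ and $G_k=0$. If $f_i=\delta_a$, the option lies between the two vertices having coordinate $i$ equal to $a$, and all other coordinates equal to 0, respectively to $k-1$. For $l>a$, this gives $G_l(\delta_a)=0$. For $l\leq a$, it shows that the upsets $\{y_i\geq l\}$ and $U_{i-1}\cup\{y_i\geq l\}$ both have weight 1, whence $G_l(\delta_a)=\pi$.

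So Lemma~\ref{lem:min} applies to $\phi_l:=\cl(1-n(\pi-G_l))$, and gives an $n\Lambda$-Lipschitz compression. Since $n\Lambda<\lambda(k,c)$, the image of some $f_i$ has at least $c+1$ active levels. Let $l_i$ be the highest one. Then $\phi_{l_i}(f_i)>0$, so $G_{l_i}(f_i)>\pi-1/n\geq1-i/n$. Every other active level $a$ satisfies $G_a(f_i)>G_{a+1}(f_i)$, as required.
\end{proof}

\subsection{The bipolar case}
The bipolar extension $\widetilde L$ of \cite{gl} consists of the pairs $(Y,Z)$ of disjoint downsets, which we identify with the functions $1_Y-1_Z$. Assume that it is a \emph{regular mosaic}, i.e., that every connected component of $J$ has a least element. This holds for $L=k^n$. The bipolar geometric realization is the set of $f:J\to[-1,1]$ such that $|f|$ is nonincreasing, and $f\geq0$ or $f\leq0$ on each component. Definition~\ref{def:int} applies to it with the pointwise order, which is the order used for the monotonicity of bicapacities.

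\begin{proposition}
Theorem~\ref{th:lat} holds for interpolators on a regular mosaic $\widetilde L$, with the same $m$ and $w$. Theorem~\ref{th:n} holds for interpolators on $\widetilde{k^n}$.
\end{proposition}
\begin{proof}
Restrict a bipolar interpolator to options $f\geq0$ and to functionals depending only on $Y$. We obtain an interpolator on $L$ whose cost and sensitivity are no larger. It inherits monotonicity, continuity and the property of ignoring null criteria. This gives the lower bounds.

For the upper bounds, use the sets $Y(\cdot,\theta)$ of (\ref{eq:I}), and put
\[
\xi(f,\theta):=1_{Y(f^+,\theta)}-1_{Y(f^-,1-\theta)},\qquad I_F(f):=\int_0^1F(\xi(f,\theta))\,d\theta .
\]
On each component, one of $f^+,f^-$ vanishes, and so does its compression. Hence the two downsets are disjoint for $0<\theta<1$, and each of the $w$ chains contributes at most $d$ breakpoints in $\theta$. The vertex $\xi(f,\theta)$ is nondecreasing in $f$, and equals $f$ when $f$ is a vertex. Its restriction to a component depends only on the restriction of $f$. Finally, $\|f-g\|\leq\epsilon$ implies $\xi(g,\theta)\leq\xi(f,\theta-\Lambda\epsilon)$ for $\Lambda\epsilon<\theta<1$, so the sensitivity is at most $\Lambda$.
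\end{proof}

\subsection{Example}
Take $n=2$ and $k=3$, with the option $f_1=(0.5,0.1)$, $f_2=(0.3,0.2)$ considered in \cite{gl}. Its natural interpolation involves five vertices, including the bottom one. The compression of Proposition~\ref{prop:two} turns the two profiles into $(1,0)$ and $(0.6,0)$, so that
\[
I_F(f)=0.4\,F(1,0)+0.6\,F(1,1).
\]
This interpolator has cost 3 and sensitivity 2.

Now let $k$ grow, still with two criteria, and consider monotone interpolators which ignore null criteria. By Theorems~\ref{th:s} and~\ref{th:n}, the best sensitivity is of order $k$ with 3 or 4 values, $\log k$ with 5 or 6, $\log k/\log\log k$ with 7 or 8, and $\sqrt{\log k}$ with 9 or 10.

\section{Concluding remarks}
The $n(k-1)+1$ values read by the natural interpolation are needed only for sensitivity exactly 1. For any $0<\epsilon\leq1$, $O(n\epsilon^{-1}\log\log k)$ values give a monotone interpolator of sensitivity at most $1+\epsilon$, which is uniformly within $\epsilon$ of the Choquet integral for normalized $k$-ary capacities. The growth in $\log\log k$ cannot be avoided at any bounded sensitivity.

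We have not determined the best dependence on $\epsilon$ as $\epsilon\to0$. Nor do we know whether the factor $n$ in Theorem~\ref{th:n}, or its assumption on null criteria, can be removed. Without that assumption, Proposition~\ref{prop:red} still gives the lower bound $\lambda(n(k-1)+1,s)$ on the sensitivity.

\end{document}
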